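\documentclass[onecolumn,secnumarabic,aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}

\begin{document}
\title{Ground state energy of the Potts model at resolution above one:\\ the modularity of random networks of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Communities are commonly found by maximizing the modularity, often with the resolution parameter $\eta$ raised above one. The value obtained can be judged only against that of a random network with the same degrees. This reference value has been studied at $\eta=1$, where it is predicted to be proportional to $\langle\sqrt k\rangle/\langle k\rangle$. Here we determine it for $\eta>1$, with no limit on the number of communities. We treat the configuration model on $N$ nodes with bounded $\eta$, $(\eta-1)^2\langle k\rangle\to\infty$, $\langle k\rangle\le\sqrt N$ and largest degree $o(N)$, when $k/\langle k\rangle$ has a limiting distribution with convergent mean and logarithmic moment. We prove that the maximum modularity is $2[W-\Delta+o(1)]/(\beta\langle k\rangle)$, where $\eta=(e^\beta-1)/\beta$ and $W\sim\ln[(\eta-1)^2\langle k\rangle]$ is an explicit value of the Lambert function. The shape of the degree distribution enters only through the constant $\Delta$, for which we give a variational formula. For a power law with exponent $\gamma>2$ we solve this formula in closed form and find a transition at $\gamma=3$. For $\gamma\ge3$, $\Delta=0$ and the optimal communities inherit the degree distribution of the network. For $2<\gamma<3$, $\Delta>0$ and the nodes are sorted by degree so that a typical community has exponent exactly three. We also show that, on these networks, Newman's rule for selecting the resolution asymptotically returns whichever $\eta$ was used.
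\end{abstract}
\maketitle

\section{Introduction}

Social, biological and technological networks often contain \emph{communities}, groups of nodes with more internal links than their degrees would suggest. The standard way to find them is to maximize the \emph{modularity} of Newman and Girvan~\cite{NG}. Because the plain modularity tends to merge small groups~\cite{FB}, it is usually equipped with a resolution parameter $\eta$~\cite{RB06}, and one takes $\eta>1$ when a finer division is wanted.

A large maximum is not by itself evidence of structure. Guimer\`a \emph{et al.}~\cite{GSA} observed that random networks also have a sizable modularity, so a reference value is needed for each degree distribution. Reichardt and Bornholdt~\cite{RB06,RB07} related this value to a spin glass and predicted that at $\eta=1$ it is proportional to $\langle\sqrt k\rangle/\langle k\rangle$. Lee \emph{et al.}~\cite{Lee} studied the $q$-state Potts Hamiltonian with $\eta$ as a free parameter. In the replica-symmetric approximation they obtained the same law at $\eta=1$, and they followed the dependence on $\eta$ for $q=3$.

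On the rigorous side, McDiarmid and Skerman~\cite{MS} proved the order $\langle k\rangle^{-1/2}$ for Erd\H{o}s--R\'enyi graphs, and Ref.~\cite{AKS} gives lower bounds for general degree sequences. Cut problems with a fixed number of parts were identified with spin-glass ground states in Refs.~\cite{DMS,JKS}. A recent survey is Ref.~\cite{survey}.

These results concern $\eta=1$ or a fixed number of parts. Little changes for $\eta<1$, where the maximum exceeds $1-\eta$ by at most its value at $\eta=1$. For $\eta>1$, however, a division into $q$ parts pays an extra penalty of at least $(\eta-1)/q$. The number of Potts states must then grow with the degree, and the communities may differ in both size and degree composition. We know of no earlier determination of the reference value in this regime.

Here we calculate it. Let $\eta=(e^\beta-1)/\beta$, and let $W$ solve $We^W=\frac12\langle k\rangle(\beta e^\beta-e^\beta+1)$. Our main result, Theorem~\ref{thm:main}, is
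\begin{equation}
Q^*_\eta=\frac{2}{\beta\langle k\rangle}\,[\,W-\Delta+o(1)\,].\label{eq:main}
\end{equation}
It holds for bounded $\eta>1$ with $(\eta-1)^2\langle k\rangle\to\infty$, under the conditions on the degrees stated in Sec.~\ref{sec:model}. For fixed $\eta$ the square-root law is thus replaced by $\ln\langle k\rangle/\langle k\rangle$, with a coefficient that does not depend on the degree distribution. That distribution appears only in the constant $\Delta$. For a scale-free network with exponent $\gamma$,
\begin{equation}
\Delta=\begin{cases}0,&\gamma\ge3,\\[2pt] \displaystyle\ln\frac{\gamma-1}{2(\gamma-2)^2}-\frac{3-\gamma}{\gamma-1},&2<\gamma<3.\end{cases}\label{eq:sf}
\end{equation}
In the second case the optimal communities are not representative samples of the network. Their degrees follow a power law of exponent three, with a lower cutoff that varies between communities.

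The proof does not use replicas, and it borrows several ideas. The relation between $\eta$ and $\beta$ is the one under which Newman~\cite{Newman16} identified modularity with a likelihood. The upper bound uses the random merging of Dinh and Thai~\cite{DT}, together with constraints on subsystems of the kind found in generalized random energy models~\cite{DG,BK} and for dense subgraphs~\cite{BBSV}. The lower bound uses a planted model with a conditional moment estimate, as in Ref.~\cite{BMNN}, followed by Frieze's device of boosting a small probability by concentration~\cite{Frieze}.

In Sec.~\ref{sec:solution} we define the model, state the formula and prove matching upper and lower bounds. In Sec.~\ref{sec:each} we describe the optimal communities and evaluate $\Delta$ for scale-free networks. The longer estimates are given in the appendices.

\section{Analytic solution for the Potts model}\label{sec:solution}

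\subsection{Hamiltonian and main result}\label{sec:model}

Consider $N$ nodes with degrees $k_i\ge1$. Let $2M=\sum_ik_i$, $d=\langle k\rangle=2M/N$ and $w_i=k_i/d$. The network is drawn from the configuration model: the $2M$ half-edges are paired uniformly at random, and loops and multiple edges are kept. For a set $S$ of nodes, let $e(S)$ be the number of edges inside $S$, and put
\[
x(S)=\frac{|S|}{N},\qquad v(S)=\frac1{2M}\sum_{i\in S}k_i,\qquad \nu_S=\frac1{|S|}\sum_{i\in S}\delta_{w_i}.
\]
The mean of a law $\nu$ is written $\bar\nu$, so that $\bar\nu_S=v(S)/x(S)$. The modularity of a partition $\Part$ is
\begin{equation}
Q_\eta(\Part)=\sum_{S\in\Part}\Big[\frac{e(S)}M-\eta\,v(S)^2\Big],
\end{equation}
and $Q^*_\eta$ is its maximum over all partitions. Up to a term independent of $\Part$, the quantity $-NQ_\eta/2$ is the Potts Hamiltonian of Ref.~\cite{Lee}, here with an unlimited number of states.

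For $\eta>1$, define positive numbers $\beta,I,D,W$ by
\begin{equation}
\eta=\frac{e^\beta-1}{\beta},\qquad I=\beta e^\beta-e^\beta+1,\qquad D=\frac{dI}2=We^W .
\end{equation}
The degrees and $\eta$ may depend on $N$. As $N\to\infty$ we assume the following.
\begin{itemize}
\item[(A1)] $1<\eta\le\eta_0$ for a constant $\eta_0$, $(\eta-1)^2d\to\infty$, $d\le\sqrt N$, and $\max_ik_i=o(N)$.
\item[(A2)] The empirical law $\mu_N$ of the $w_i$ converges weakly to a law $\mu$ on $(0,\infty)$, and $w+|\ln w|$ is uniformly integrable under the $\mu_N$.
\end{itemize}
Then $\bar\mu=1$ and $I\asymp\beta^2\asymp(\eta-1)^2$. Hence $W\to\infty$, with $W=\ln D-\ln\ln D+o(1)\le\ln N$. The mean degree may grow arbitrarily slowly.

For a law $\nu$ with finite positive mean, let $V_\nu(c)$ be the share of the mean carried by the top fraction $c$ of its mass. This function is concave on $[0,1]$, with $V_\nu(0)=0$ and $V_\nu(1)=1$. We call $\nu$ \emph{mild} if
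\begin{equation}
V_\nu(c)^2\le c\qquad(0\le c\le1).\label{eq:mild}
\end{equation}
Comparing slopes at $c=1$ shows that a mild law is supported in $[\bar\nu/2,\infty)$. With $\KL$ the relative entropy and $\varphi(z)=z-1-\ln z\ge0$, define
\begin{equation}
\cost(\nu)=\KL(\nu\|\mu)+2\varphi(\bar\nu),\qquad
\Delta(\mu)=\inf\big\{\E\,\cost(\nu):\ \nu\text{ is a random mild law with }\E\nu=\mu\big\}.\label{eq:Delta}
\end{equation}
The random law $\nu$ will describe the degrees in the community of a randomly chosen node.

\begin{theorem}\label{thm:main}
Under \textup{(A1)} and \textup{(A2)},
\[
\tfrac12\beta d\,Q^*_\eta-W\ \longrightarrow\ -\Delta(\mu)\qquad\text{in probability.}
\]
The infimum in Eq.~\eqref{eq:Delta} is finite and attained. It vanishes if and only if $\mu$ is mild.
\end{theorem}

Finiteness and attainment are shown in Appendix~\ref{app:mild}. The last assertion follows from them, because $\cost(\nu)=0$ only for $\nu=\mu$. The limit is proved in the next three subsections. Below, $K$ and $a$ denote large and small positive constants that may change from line to line.

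\subsection{Energy as a likelihood ratio}

Let $F$ be a symmetric set of ordered pairs of nodes, and let $e(F)$ be the number of edges whose endpoints form a pair in $F$. For $s>0$ put
\[
m(F)=\sum_{(i,j)\in F}\frac{k_ik_j}{4M},\qquad \ell_s(F)=s\beta\,e(F)-(e^{s\beta}-1)\,m(F),\qquad \ell=\ell_1 .
\]
For a set of nodes $S$ we abbreviate $S^2=S\times S$ by $S$ in these functions. Then $Im(S)=NDv(S)^2$, and
\[
\ell(\Part):=\sum_{S\in\Part}\ell(S)=\beta MQ_\eta(\Part).
\]
We must show that $\ell^*=\max_\Part\ell(\Part)$ equals $N[W-\Delta+o(1)]$.

We also use the \emph{Poisson network}, in which each ordered pair $(i,j)$ independently receives a Poisson number of edges with mean $k_ik_j/4M$. There, $e^{\ell(F)}$ is the likelihood ratio for multiplying the rates on $F$ by $e^\beta$. After this change of rates, $\ell(F)$ has mean $Im(F)$.

The following picture guides the proof. A community can carry as much log-likelihood as there is entropy in its choice. For $q$ equal communities this gives $D/q=\ln q$, that is, $\ln q=W$. The same limit applies to each subset of a community. A subset with a fraction $c$ of the nodes has a fraction $c$ of the entropy, but up to a fraction $V_\nu(c)^2$ of the log-likelihood. This is the origin of Eq.~\eqref{eq:mild}, and $\Delta$ is the entropy lost in meeting that constraint.

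\subsection{Upper bound on the modularity}\label{sec:upper}

\begin{lemma}\label{lem:moment}
Divide the nodes into $r$ blocks. Let $F_1,F_2,\dots$ be disjoint symmetric sets of pairs, each a union of products of blocks, and let $s_1,s_2,\ldots>0$. In the configuration model, $\E\exp\sum_j\ell_{s_j}(F_j)\le(2M+1)^r$.
\end{lemma}

\emph{Proof.} Label $2M$ positions independently, using block $B$ with probability $v(B)$, and pair consecutive positions. For this model
\[
\E\exp\sum_js_j\beta e(F_j)=\Big[1+\sum_j(e^{s_j\beta}-1)\frac{m(F_j)}M\Big]^M\le\exp\sum_j(e^{s_j\beta}-1)m(F_j).
\]
The configuration model is obtained by conditioning each label $B$ to occur $2Mv(B)$ times. This is the most probable of at most $(2M+1)^r$ count vectors. $\square$

Set $R=\lceil DW\rceil$. Fix nested finite partitions $\mathcal J_1,\mathcal J_2,\dots$ of $(0,\infty)$ into intervals, which generate the Borel sets and have no atom of $\mu$ as an endpoint. Let $j(N)\to\infty$ so slowly that $\mathcal J_{j(N)}$ has at most $\ln N$ intervals. Write $\KL_N(\nu)$ for the relative entropy of $\nu$ with respect to $\mu_N$, both restricted to $\mathcal J_{j(N)}$, and put $\cost_N(\nu)=\KL_N(\nu)+2\varphi(\bar\nu)$.

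By Lemma~\ref{lem:moment}, Markov's inequality and a union bound, the next two estimates hold with probability $1-o(1)$. First, for all $H\subseteq S\ne\emptyset$ and for boundedly many pairs $(s,s')$ chosen in advance,
\begin{equation}
\ell_s(H)+\ell_{s'}(S^2\setminus H^2)\le|S|\Big[\ln\frac1{x(S)}+2\Big]+K\ln N.\label{eq:E1}
\end{equation}
Indeed, there are at most $(2eN/n)^n$ pairs $H\subseteq S$ with $|S|=n$. Second, for every family $\mathcal G$ of at most $R$ disjoint nonempty sets that leaves a fraction $x_0$ of the nodes uncovered,
\begin{equation}
\frac1N\sum_{S\in\mathcal G}\ell(S)\le x_0\ln\frac1{x_0}+\sum_{S\in\mathcal G}x(S)\Big[\ln\frac1{x(S)}-\KL_N(\nu_S)\Big]+o(1).\label{eq:E2}
\end{equation}
To see this, prescribe how many nodes each set takes from each interval of $\mathcal J_{j(N)}$. The number of such families is at most $e^{Nh}$, where $h$ is the conditional entropy of the set of a random node given its interval. This $h$ is at most the right side of Eq.~\eqref{eq:E2}. The number of prescriptions and the factor in Lemma~\ref{lem:moment} are $e^{O(R\ln^2N)}=e^{o(N)}$.

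From here on the argument is deterministic. Take an optimal partition, give its parts independent uniform labels from $\{1,\dots,R\}$, and merge parts with equal labels. The value of $\ell$ on the set of all nodes is $-M(e^\beta-1-\beta)\ge-ND$. The merged partition $\Part'$ therefore satisfies
\begin{equation}
\E\,\ell(\Part')\ge(1-1/R)\,\ell^*-N/W.\label{eq:merge}
\end{equation}
Since $W/R\to0$, it suffices to bound $\ell(\Part)$ for partitions with at most $R$ parts.

Put $\delta=W^{-1/3}$, $\delta'=W^{-1/4}$ and
\[
y(S)=\frac{Im(S)}{W|S|}=v(S)\,\bar\nu_S\,e^W.
\]
Call a part $S$ \emph{good} if
\begin{equation}
x(S)\ge\frac1{RW^2},\qquad|y(S)-1|\le\delta,\qquad V_{\nu_S}(c)^2\le c+\delta'\ \text{ for all }c.\label{eq:good}
\end{equation}
By Eq.~\eqref{eq:E1} with $H=S$ and $s=1$, the parts violating the first condition contribute at most $O(N/W)+KR\ln N=o(N)$ in total. For all other parts, $\ln(1/x(S))+2\le W':=W+5\ln W$. To treat them we use the identity
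\begin{equation}
\ell(F)=\frac{\ell_s(F)}s+Im(F)J(s),\qquad J(s)=\frac1I\Big[\frac{e^{s\beta}-1}s-(e^\beta-1)\Big].\label{eq:J}
\end{equation}
Here $J(1)=0$, $J'(1)=1$, and $J''\le K$ on $[1/2,3/2]$ uniformly in $\beta$. Thus $J(1+t)\le t+Kt^2$ for $|t|\le1/2$.

Suppose that the second condition fails. Equations~\eqref{eq:E1} and \eqref{eq:J} with $s=1+t$ give
\[
\ell(S)\le|S|\big[W'(1-t+2t^2)+y(S)W(t+Kt^2)\big]+K\ln N.
\]
Choose $t=\pm a\delta$ with the sign of $1-y(S)$. The bracket is then at most $W(1-\delta|t|+Kt^2)+K\ln W$, and so
\begin{equation}
\ell(S)\le|S|\,(W-aW^{1/3})+K\ln N.\label{eq:bad}
\end{equation}

Suppose instead that only the third condition fails. The function $V_{\nu_S}$ is linear between multiples of $1/|S|$, so some $H\subset S$ with $|H|=c|S|$ has $m(H)\ge(c+\delta')m(S)$. With $s=1-t$ and $t=a\delta'$, write
\[
\ell(S)=\Big(\frac1s-1\Big)\ell_s(H)+\big[\ell_s(H)+\ell(S^2\setminus H^2)\big]+Im(H)J(s).
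\]
Apply Eq.~\eqref{eq:E1} to $H$ alone in the first term, and to the pair $H\subset S$ in the second. Using $c\ln(1/c)\le1$, we get
\[
\ell(S)\le|S|\big[W'\{1+c(t+2t^2)\}+1-(1-\delta)W(c+\delta')(t-Kt^2)\big]+K\ln N .
\]
Since $\delta=o(\delta')$, the bracket is at most $W-aW^{1/2}$. Hence Eq.~\eqref{eq:bad} holds in this case too.

Finally apply Eq.~\eqref{eq:E2} to the good parts. For each of them
\[
\ln\frac1{x(S)}=W+2\ln\bar\nu_S-\ln y(S)=W+2(\bar\nu_S-1)-2\varphi(\bar\nu_S)+O(\delta).
\]
Moreover $\sum_{\rm good}x(S)(\bar\nu_S-1)\le x_0$, where $x_0$ is the fraction of nodes outside the good parts. Adding all contributions gives
\begin{equation}
\frac{\ell(\Part)}N\le W-x_0\Big[aW^{1/3}-\ln\frac{e^2}{x_0}\Big]-\sum_{S\ \rm good}x(S)\,\cost_N(\nu_S)+o(1).\label{eq:upper}
\end{equation}
The term containing $x_0$ is at most $o(1)$.

Consider any sequence of partitions with $\ell(\Part)/N\ge W-O(1)$. Then Eq.~\eqref{eq:upper} forces $x_0\to0$. Choose a good part with probability proportional to its size, and let $\nu_N$ be its law $\nu_S$. By (A2), $\E\nu_N\to\mu$ with uniformly integrable first moment. Lemma~\ref{lem:compact} in Appendix~\ref{app:mild} now gives $\liminf\E\,\cost_N(\nu_N)\ge\Delta$. Therefore $\ell^*\le N[W-\Delta+o(1)]$.

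\subsection{Lower bound on the modularity}\label{sec:lower}

We first work in the Poisson network. Call a law \emph{$\kappa$-mild} if $V_\nu(c)^2\le c-\kappa c(1-c)$ for all $c$. The next lemma, proved in Appendix~\ref{app:plant}, constructs communities of several types $\theta$. Its extra entropy $h_\theta$ comes from the freedom to choose the type of each node.

\begin{lemma}\label{lem:plant}
Fix $\kappa>0$. Let $U$ be a set of $n$ nodes whose degrees differ by a factor of at most $1/\kappa$. Let $\pi_{i\theta}\in\{0\}\cup[\kappa,1]$ satisfy $\sum_\theta\pi_{i\theta}=1$ for each $i\in U$. Define
\[
n_\theta=\sum_i\pi_{i\theta},\qquad\nu_\theta=\frac1{n_\theta}\sum_i\pi_{i\theta}\delta_{w_i},\qquad h_\theta=-\frac1{n_\theta}\sum_i\pi_{i\theta}\ln\pi_{i\theta},\qquad u_\theta e^{u_\theta}=D\,\frac{n_\theta}N\,\bar\nu_\theta^2\,e^{h_\theta}.
\]
Suppose that $n_\theta\ge\kappa n$, $W/2\le u_\theta\le2W$ and $ne^{-u_\theta}\ge N^{1/3}$ for every $\theta$. Suppose also that the $\nu_\theta$ are $\kappa$-mild and at Kolmogorov distance at least $\kappa$ from one another. Then for large $N$, uniformly in these data and with probability at least $1-1/N$, the Poisson network has a partition $\Part$ of $U$ with
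\[
\ell(\Part)\ge\sum_\theta n_\theta u_\theta-2nW^{-1/2},\qquad I\sum_{S\in\Part}m(S)\le3nW.
\]
\end{lemma}

Nodes of extreme degree will be grouped into narrow classes. Let $J_j=[b(3/2)^j,b(3/2)^{j+1})$ for $j\in\mathbb Z$, with $b\in[1,3/2)$ chosen so that no endpoint is an atom of $\mu$. A law supported in one $J_j$ has $V_\nu(c)\le3c/(2+c)$, and is therefore $\frac16$-mild. If a measure bounded by $\mu$ or by some $\mu_N$ gives mass $y_j$ to $J_j$, then
\begin{equation}
\sum_jy_j\Big[\ln\frac1{y_j}+|j|+\Big(\frac32\Big)^j\Big]\to0\quad\text{uniformly as }\sum_jy_j\to0.\label{eq:UI}
\end{equation}
This follows from (A2) and the inequality $y\ln(1/y)\le y(|j|+z)+e^{-|j|-z}$, with $z$ a large constant.

The following approximation of Eq.~\eqref{eq:Delta} is proved in Appendix~\ref{app:mild}.

\begin{lemma}\label{lem:approx}
For every $\epsilon>0$ there are a finite union $\mathcal K$ of intervals, bounded away from $0$ and $\infty$, and finitely many step functions $\pi_\theta\ge0$ with $\sum_\theta\pi_\theta=1_{\mathcal K}$, with these properties.
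\begin{itemize}
\item[(i)] No jump is at an atom of $\mu$, and $\mu(\mathcal K)\ge1-\epsilon$.
\item[(ii)] The masses $x_\theta=\int\pi_\theta\,d\mu$ are positive, the laws $\lambda_\theta=\pi_\theta\mu/x_\theta$ are distinct, and $\sum_\theta x_\theta\cost(\lambda_\theta)\le\Delta+\epsilon$.
\item[(iii)] For some $\kappa>0$, the laws proportional to $\pi_\theta\mu_N$ are $\kappa$-mild for all large $N$.
\end{itemize}
\end{lemma}

Apply Lemma~\ref{lem:plant} to $U=\{i:w_i\in\mathcal K\}$ with $\pi_{i\theta}=\pi_\theta(w_i)$. Since $h_\theta+\ln(n_\theta/N)\to-\KL(\lambda_\theta\|\mu)$,
\[
u_\theta=W-\KL(\lambda_\theta\|\mu)+2\ln\bar\lambda_\theta+o(1)=W-\cost(\lambda_\theta)+2(\bar\lambda_\theta-1)+o(1).
\]
All hypotheses hold with a fixed $\kappa$. This block thus contributes at least
\begin{equation}
|U|\,W-N\Big[\Delta+\epsilon+2\int_{\mathcal K^c}w\,d\mu+o(1)\Big].\label{eq:mainblock}
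\end{equation}

Divide the remaining nodes according to the interval $J_j$ containing $w_i$, and let $y_jN$ be the size of class $j$. Keep the classes with $y_j\ge e^{-W/10}$ on which $|\ln w|\le W/10$. There are $O(W)$ of them, and by (A2) only $o(N/W)$ nodes are discarded.

Apply Lemma~\ref{lem:plant} to each kept class, with a single type and $\kappa=1/6$. If the class has law $\nu_j$, then $|u_j-W|\le|\ln(y_j\bar\nu_j^2)|\le3W/10$. Also $y_jNe^{-u_j}=Nu_j/(D\bar\nu_j^2)\ge aN^{2/5}$, so the hypotheses hold. By Eq.~\eqref{eq:UI}, these classes contribute $W$ per node, up to a total loss of $N[o_\epsilon(1)+o(1)]$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

The discarded nodes become singletons. Their total penalty is at most $(e^\beta-1)\sum_ik_i^2/4M\le K\max_ik_i=o(N)$. Together with Eq.~\eqref{eq:mainblock}, this yields a partition with
\begin{equation}
\ell(\Part)\ge N[W-\Delta-o_\epsilon(1)-o(1)].\label{eq:lower}
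\end{equation}
Appendix~\ref{app:couple} transfers this bound to the configuration model with a loss of $o(N)$. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:main}. $\square$

The limit in Theorem~\ref{thm:main} also survives moderate conditioning. Exchanging the partners in two pairs changes $\ell^*$ by at most $2\beta$. The standard martingale bound~\cite{Wormald} then gives
\[
\Prob(|\ell^*-\E\ell^*|\ge z)\le2e^{-z^2/(8\beta^2M)}.
\]
Hence one may condition on any event of probability $e^{-o(N/d)}$. In particular the limit holds for uniformly random \emph{simple} regular graphs with $d=o(N^{1/3})$, for which the pairing is simple with probability $e^{-O(d^2)}$~\cite{McKay}.

\section{Ground state for each degree distribution}\label{sec:each}

\subsection{The optimal communities}

For a partition $\Part$, let $T=\sum_Sv(S)^2$, so that $1/T$ is its effective number of communities. Newman~\cite{Newman16} proposed selecting the resolution by iteration. One maximizes $Q_\eta$, estimates the relative edge densities
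\[
\omega_{\rm in}=\frac{\sum_Se(S)}{MT},\qquad\omega_{\rm out}=\frac{1-T\omega_{\rm in}}{1-T},
\]
and replaces $\eta$ by $\hat\eta=(\omega_{\rm in}-\omega_{\rm out})/(\ln\omega_{\rm in}-\ln\omega_{\rm out})$. He prescribes the number of communities. We consider the same update when this number is left free.

Below, laws are compared in the Wasserstein distance of order one.

\begin{theorem}\label{thm:structure}
Assume \textup{(A1)} and \textup{(A2)}. There are events of probability $1-o(1)$ such that the following hold along every sequence of networks in these events, for every choice of optimal partitions. Let $S$ be the community of a uniformly chosen node.
\begin{itemize}
\item[(a)] $v(S)\,\bar\nu_S\,e^W\to1$ in probability.
\item[(b)] The random laws $\nu_S$ are tight, and each of their limits in distribution attains the infimum in Eq.~\eqref{eq:Delta}.
\item[(c)] $1/T=(1+o(1))e^W$ and $\hat\eta=\eta+o(\eta-1)$.
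\end{itemize}
\end{theorem}

\emph{Proof.} Use the random merging of Sec.~\ref{sec:upper}, and let $S'\in\Part'$ be the part containing $S$. The loss $\ell^*-\ell(\Part')$ is nonnegative and has mean $O(N/W)$. The quantity $x(S')-x(S)+v(S')-v(S)$ has mean at most $2/R$. By Markov's inequality, some merging has loss $O(N/W)$ and makes the second mean, now over the node alone, at most $6/R$.

By Theorem~\ref{thm:main}, this merging has $\ell(\Part')/N=W-\Delta+o(1)$. Equation~\eqref{eq:upper} and Lemma~\ref{lem:compact} then give (a) and (b) for $S'$. In particular, $x(S')$ and $v(S')$ are of order $e^{-W}$ in probability. Since $1/R\le e^{-W}W^{-2}$, both $x(S)/x(S')$ and $v(S)/v(S')$ tend to one. The distance between $\nu_S$ and $\nu_{S'}$ therefore tends to zero, and (a) and (b) hold for $S$.

For (c), note that $Q^*_{\eta'}\ge Q^*_\eta-(\eta'-\eta)T$ for every $\eta'$. Take $\eta'$ corresponding to $\beta'=(1\pm\epsilon)\beta$. Theorem~\ref{thm:main} gives $Q^*_{\eta'}=(2+o(1))W/(\beta'd)$, and the derivative of $\eta$ with respect to $\beta$ is $I/\beta^2$. The two inequalities yield $T=(1+O(\epsilon)+o(1))\,2W/(dI)$. Letting $\epsilon\to0$ slowly gives $T\sim e^{-W}$. Consequently
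\[
\omega_{\rm in}=\eta+\frac{Q^*_\eta}T=\eta+(1+o(1))\frac I\beta=e^\beta+o(\beta),\qquad\omega_{\rm out}=1-o(\beta).
\]
Thus $\hat\eta=(e^\beta-1)/\beta+o(\beta)$, which is the claim. $\square$

Every resolution in our range is therefore an asymptotic fixed point of the update, although the network has no planted structure.

\subsection{Scale-free networks with $\gamma\ge3$}

Let $\mu$ have the density
\begin{equation}
f(w)=(\gamma-1)w_0^{\gamma-1}w^{-\gamma}\quad(w\ge w_0),\qquad w_0=\frac{\gamma-2}{\gamma-1},\qquad\gamma>2.\label{eq:pareto}
\end{equation}
This is the limit for degrees proportional to $i^{-1/(\gamma-1)}$, as in the static model~\cite{Goh}. Here $V_\mu(c)=c^{(\gamma-2)/(\gamma-1)}$, so $\mu$ is mild exactly when $\gamma\ge3$. A point mass, which corresponds to regular networks, is also mild. In these cases the only minimizer in Eq.~\eqref{eq:Delta} is $\nu=\mu$, and we obtain the following.

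\begin{corollary}
Assume \textup{(A1)} and \textup{(A2)} with $\mu$ mild, for example a point mass or Eq.~\eqref{eq:pareto} with $\gamma\ge3$. Then $\Delta=0$. The optimal community $S$ of a random node has $\nu_S\to\mu$ and $|S|\,e^W/N\to1$ in probability.
\end{corollary}

\subsection{Scale-free networks with $2<\gamma<3$}

Let $P_z$ be the law with density $2z^2w^{-3}$ on $w\ge z$. It has mean $2z$, and it satisfies Eq.~\eqref{eq:mild} with equality.

\begin{corollary}
Assume \textup{(A1)} and \textup{(A2)} with $\mu$ given by Eq.~\eqref{eq:pareto} and $2<\gamma<3$. Then $\Delta$ is given by Eq.~\eqref{eq:sf}. For the optimal community $S$ of a random node, $\nu_S$ converges in distribution to $P_Z$. The cutoff $Z$ equals $w_0$ with probability $(\gamma-1)/2$, and otherwise has law $\mu$.
\end{corollary}

\emph{Proof.} Let $\nu$ be a random mild law with $\E\nu=\mu$ and $\E\,\cost(\nu)<\infty$. It is supported in $[\bar\nu/2,\infty)$, where $P_{\bar\nu/2}$ has density $\bar\nu^2/(2w^3)$. Hence
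\[
\KL(\nu\|\mu)-2\ln\bar\nu=\KL(\nu\|P_{\bar\nu/2})-\int\ln[2w^3f(w)]\,d\nu .
\]
Taking expectations and using $\E\bar\nu=1$,
\begin{equation}
\E\,\cost(\nu)=\E\,\KL(\nu\|P_{\bar\nu/2})-\int f(w)\ln[2w^3f(w)]\,dw.\label{eq:dual}
\end{equation}
The first term is nonnegative, and it vanishes exactly when $\nu=P_Z$ for some random $Z$.

For such a law, the condition $\E P_Z=\mu$ reads $\E[Z^2;Z\le w]=w^3f(w)/2$. For $\gamma<3$ the right side is nondecreasing. It determines the law of $Z$ uniquely, and differentiation gives the law in the statement. The minimizer is therefore unique, and $\Delta$ is the last term of Eq.~\eqref{eq:dual}. Since $\int\ln w\,d\mu=\ln w_0+1/(\gamma-1)$, that term equals
\[
-\ln[2(\gamma-1)w_0^2]-\frac{3-\gamma}{\gamma-1},
\]
which is Eq.~\eqref{eq:sf}. The convergence of $\nu_S$ follows from Theorem~\ref{thm:structure}(b). $\square$

For example, $\Delta=\ln3-\frac13\approx0.77$ at $\gamma=2.5$. Just below $\gamma=3$ one has $\Delta\approx3-\gamma$, so the ground state energy has a kink there. By Theorem~\ref{thm:structure}(a), a community with cutoff $Z$ contains about $Ne^{-W}/(4Z^2)$ nodes.

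\section{Conclusion}

We have determined the maximum modularity of the configuration model at resolution above one, under (A1) and (A2), up to an error $o(1/\beta\langle k\rangle)$. The leading term depends on the degrees only through their mean. The constant $\Delta$ measures the cost of dividing the network into communities whose degrees are no more unequal than a power law of exponent three.

The results bear on the interpretation of communities found at high resolution. Pure noise produces an effective number $e^W$ of them, which is of order $\langle k\rangle/\ln\langle k\rangle$ for fixed $\eta$, and these communities pass Newman's self-consistency test asymptotically. For $2<\gamma<3$ they also differ systematically in size and in degree. None of these features is therefore evidence of modular structure.

Our theorems do not cover the window $\eta-1=O(\langle k\rangle^{-1/2})$, which contains the case $\eta=1$ treated in Ref.~\cite{Lee}. They show that $\sqrt{\langle k\rangle}\,Q^*_\eta\to0$ on leaving this window from above, so the square-root law does not extend beyond it. We have given no rate for the error term and no simulations at finite degree. Whether an efficient algorithm can reach the value in Eq.~\eqref{eq:main} is also not addressed here.

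\appendix

\section{Properties of mild laws}\label{app:mild}

Conditioning $\mu$ on a random interval $J_j$, chosen with probability $\mu(J_j)$, gives a random mild law with mean $\mu$. Its expected cost is finite by the estimates behind Eq.~\eqref{eq:UI}. Hence $\Delta<\infty$.

We use repeatedly that $|\bar\nu V_\nu(c)-\bar\nu'V_{\nu'}(c)|$ is at most the Wasserstein distance between $\nu$ and $\nu'$.

\begin{lemma}\label{lem:compact}
Let $\nu_N$ be random laws such that $\E\nu_N\to\mu$ weakly, with uniformly integrable first moment. Suppose that $V_{\nu_N}(c)^2\le c+\delta_N$ for all $c$, where $\delta_N\to0$. Then the $\nu_N$ are tight in the Wasserstein distance. Any limit $\nu$ along a subsequence is a random mild law with $\E\nu=\mu$, and $\E\,\cost(\nu)\le\liminf\E\,\cost_N(\nu_N)$ along that subsequence. The same holds with $\cost$ in place of $\cost_N$.
\end{lemma}

\emph{Proof.} Choose $z_r$ with $\E\int_{w>z_r}w\,d\nu_N\le4^{-r}$ for all $N$ and all $r\ge1$. With probability at least $1-1/K$, we have $\int_{w>z_r}w\,d\nu_N\le K2^{-r}$ for every $r$. These conditions define a compact set of laws on $[0,\infty)$, which proves tightness.

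A limit has $\E\nu=\mu$. Thus almost surely $\bar\nu>0$, and $\nu$ gives no mass to the endpoints of any $\mathcal J_j$. It is mild by the continuity of $V$.

For fixed $j$, restricting further from $\mathcal J_{j(N)}$ to $\mathcal J_j$ does not increase the relative entropy. On a finite set, relative entropy is nonnegative and jointly lower semicontinuous. The function $\varphi$ is nonnegative and continuous. This proves the inequality with $\KL(\nu\|\mu)$ restricted to $\mathcal J_j$. Monotone convergence as $j\to\infty$ finishes the proof. $\square$

Applied to a minimizing sequence, the lemma shows that the infimum in Eq.~\eqref{eq:Delta} is attained.

\emph{Proof of Lemma~\ref{lem:approx}.} Call $\nu$ \emph{strictly mild} if it is supported in a compact interval $L\subset(\bar\nu/2,\infty)$ and $V_\nu(c)<\sqrt c$ for $0<c<1$. This property is stable: for some $\kappa>0$, all laws on $L$ that are close enough to $\nu$ are strictly mild and $\kappa$-mild. Near $c=0$ this holds because $L$ is bounded. Near $c=1$ it holds because the slope of $V$ stays above $1/2$ by a fixed amount. In between it follows from the continuity of $V$.

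\emph{Trimming.} Let $\nu$ be a minimizer. Remove its top mass $t$ and renormalize, obtaining $\nu^t$. Put $c'=t+(1-t)c$. Concavity gives $V_\nu(t)\ge tV_\nu(c')/c'$, and mildness gives $V_\nu(c')\le\sqrt{c'}$. Hence, for $0<c<1$,
\[
V_{\nu^t}(c)=\frac{V_\nu(c')-V_\nu(t)}{1-V_\nu(t)}\le\frac{c'-t}{\sqrt{c'}-t}<\sqrt c ,
\]
where the last step uses $\sqrt{c'}>t+(1-t)\sqrt c$. The law $\nu^t$ has bounded support in $[\bar\nu/2,\infty)$. Its mean is strictly below $\bar\nu$ unless $\nu$ is a point mass. In either case $\nu^t$ is strictly mild.

With $g=d\nu/d\mu$, we have $\KL(\nu^t\|\mu)\le\int\ln g\,d\nu^t-\ln(1-t)$ and $\int|\ln g|\,d\nu\le\KL(\nu\|\mu)+2$. Also $\varphi(\overline{\nu^t})\le\varphi(\bar\nu)+\ln2$. Dominated convergence gives $\limsup_{t\to0}\E\,\cost(\nu^t)\le\Delta$.

\emph{Finitely many types.} By stability and separability, the strictly mild laws are covered by countably many convex sets of strictly mild laws. Each of these is an open Wasserstein ball among the laws on an interval with rational endpoints. Keep finitely many of them that contain $\nu^t$ with probability at least $1-t$.

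Replace $\nu^t$ by its conditional mean, given the first of these sets that contains it. Since $\cost$ is convex and nonnegative, we obtain finitely many strictly mild laws $\lambda_\theta$ and masses $x_\theta>0$ with
\[
\sum_\theta x_\theta\lambda_\theta\le\mu,\qquad\sum_\theta x_\theta\ge1-2t,\qquad\sum_\theta x_\theta\cost(\lambda_\theta)\le\E\,\cost(\nu^t).
\]

\emph{Step functions.} Take finitely many $J_j$ that cover all these supports and have total $\mu$-mass at least $1-\epsilon$. Subdivide them into short intervals whose endpoints are not atoms. Let $\mathcal K$ be the union of the short intervals of positive $\mu$-mass. On each of these, let $\pi_\theta$ be the $\mu$-average of $x_\theta\,d\lambda_\theta/d\mu$.

This averaging does not increase the relative entropy, and it moves mass by at most the mesh size. For a fine mesh, the costs therefore increase arbitrarily little. Stability preserves strict mildness and also gives (iii).

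The remainder $1_{\mathcal K}-\sum_\theta\pi_\theta$ has $\mu$-mass at most $2t$. Split it along the intervals $J_j$ to form further types, all of them $\frac16$-mild. A piece of mass $y_j$ has relative entropy at most $\ln(1/y_j)$. By Eq.~\eqref{eq:UI}, the added cost tends to zero with $t$.

Finally, merge types with equal laws. This changes neither the total cost nor the validity of (iii). Taking $t$ small proves the lemma. $\square$

\section{Calculation details for the planted network}\label{app:plant}

We prove Lemma~\ref{lem:plant}. Constants depend only on $\kappa$ and $\eta_0$. Note that $h_\theta\le\ln(1/\kappa)$, and that the $u_\theta$ differ from one another by $O(1)$.

\emph{Typical colorings.} Take $q_\theta=\lceil e^{u_\theta-h_\theta}\rceil$ colors of type $\theta$. In a random coloring of $U$, node $i$ independently receives each color of type $\theta$ with probability $\pi_{i\theta}/q_\theta$. We identify a coloring with its partition into color classes.

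Call a coloring \emph{typical} if each class $A$, of type $\theta$, has $\pi_{i\theta}>0$ on $A$ and satisfies the following up to an error $N^{-1/10}$:
\begin{itemize}
\item $|A|q_\theta/n_\theta=1$;
\item $\nu_A=\nu_\theta$ in Kolmogorov distance;
\item the average of $\ln(1/\pi_{i\theta})$ over $A$ is $h_\theta$.
\end{itemize}
The expected class sizes are at least $aN^{1/3}$. By Chernoff's bound, a random coloring is typical with probability $1-o(1)$.

All classes of typical colorings have comparable sizes. For such a class $A$ with $|A|=p$, and for $C\subseteq A$ with $|C|=cp$, the definition of $u_\theta$ and $\kappa$-mildness give
\begin{gather}
Im(A)=p\,[u_\theta+O(W^{-3})],\qquad Im(C)\le p\,\big[u_\theta\{c-\kappa c(1-c)\}+KW^{-3}\big].\label{eq:B1}
\end{gather}
Since the degrees are comparable, we also have
\begin{equation}
Im(C)\le KWpc^2,\qquad Im(A^2\setminus C^2)\le KWp(1-c).\label{eq:B2}
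\end{equation}
In particular, every typical coloring satisfies the second conclusion of the lemma.

\emph{The planted measure.} For a typical coloring $\sigma$, let $\Prob_\sigma$ be the Poisson network with rates multiplied by $e^\beta$ inside its classes. Then $d\Prob_\sigma/d\Prob=e^{\ell(\sigma)}$.

Let $\Omega$ be the event that, for every class $A$ of $\sigma$ and every $C\subseteq A$,
\begin{equation}
|\ell(A)-Im(A)|\le pW^{-3},\qquad\ell(C)\le Im(C)+Kp\big[(1-c)\sqrt{W\ln W}+W^{-3}\big].\label{eq:Omega}
\end{equation}
We claim that $\Prob_\sigma(\Omega)\to1$. By Bernstein's inequality, the first bound fails for a given class with probability at most $2e^{-ap/W^7}$.

For the second bound, put $F=A^2\setminus C^2$ and $\epsilon=\max(1-c,W^{-4})$. The lower tail of the Poisson distribution and Eq.~\eqref{eq:B2} give
\[
\Prob_\sigma\big(\ell(F)\le Im(F)-z\big)\le e^{-az^2/(\epsilon pW)} .
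\]
There are at most $e^{5\epsilon p\ln W}$ sets $C$ of the given size. A union bound with $z=K\epsilon p\sqrt{W\ln W}$, together with $\ell(C)=\ell(A)-\ell(F)$, proves the claim.

\emph{The averaged likelihood ratio.} Let $Z$ be the average of $1_{\{\tau\text{ typical}\}}e^{\ell(\tau)}$ over a random coloring $\tau$. We show that, for each typical $\sigma$,
\begin{equation}
\E_\sigma[Z1_\Omega]\le\exp(KnW^{-3}).\label{eq:Z}
\end{equation}

A \emph{cell} is the intersection of a class of $\sigma$ with a class of $\tau$. Pairs that lie in one class of $\tau$ but in different classes of $\sigma$ contribute to $e^{\ell(\tau)}$ a factor of mean one. This factor is independent of $\Omega$ and of the edges inside cells. The cells contribute independent factors, with
\begin{equation}
\E_\sigma e^{\ell(C)}=\exp[(e^\beta-1)^2m(C)]\le\exp(K_0Wc|C|).\label{eq:cell}
\end{equation}
Fix $c_1=\min\{1/2,1/(12K_0)\}$. Call a subset $C$ of a class $A$ of $\sigma$ \emph{small} if $c\le W^{-5}$, \emph{large} if $c\ge c_1$, and \emph{medium} otherwise.

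By Eq.~\eqref{eq:cell}, the small cells in $A$ together contribute at most $\exp(K_0pW^{-4})$.

If $C$ is not small and $A$ has type $\theta$, then $\tau$ is constant on $C$ with probability at most
\begin{equation}
\sum_{\theta'}q_{\theta'}^{\,1-|C|}\le\exp[-|C|(u_\theta-K)].\label{eq:mono}
\end{equation}
For medium $C$, let $t(C)$ be the product of the bounds in Eqs.~\eqref{eq:cell} and \eqref{eq:mono}. Then $t(C)\le e^{-W|C|/4}$, and so
\begin{equation}
\sum_{C\ \rm medium}t(C)\le\sum_{j>pW^{-5}}(eW^5e^{-W/4})^j\le1.\label{eq:medium}
\end{equation}

For nearly full cells, Eq.~\eqref{eq:mono} is too crude. Let $c>1-\epsilon_1$, with $\epsilon_1$ a small constant. Suppose that $C$ lies in a class $B$ of a typical $\tau$, where $B$ has type $\theta'$. Equations~\eqref{eq:B1} and \eqref{eq:B2}, applied in $A$ and then in $B$, give
\[
(1-K\epsilon_1)\,u_\theta\le\frac{Im(C)}{|C|}\le u_{\theta'}\Big[1-\kappa\Big(1-\frac{|C|}{|B|}\Big)\Big]+KW^{-3}.
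\]
Hence $|C|\ge(1-K\epsilon_1)|B|$. It follows that $\nu_\theta$ and $\nu_{\theta'}$ are within Kolmogorov distance $K\epsilon_1$. For small $\epsilon_1$ this forces $\theta'=\theta$.

The probability that $\tau$ is constant on $C$ with a color of type $\theta$ is $q_\theta\prod_{i\in C}(\pi_{i\theta}/q_\theta)$. Since $A$ is typical and $\ln q_\theta+h_\theta\ge u_\theta$, this is at most
\begin{equation}
\exp\big\{-p\,[c\,u_\theta-K(1-c)-W^{-3}]\big\}.\label{eq:large}
\end{equation}
For $c_1\le c\le1-\epsilon_1$, the same bound follows from Eq.~\eqref{eq:mono} with a larger $K$, and with no restriction on the color.

For large $C$, let $t(C)$ be the product of Eq.~\eqref{eq:large} and the bound on $e^{\ell(C)}$ given by Eqs.~\eqref{eq:B1} and \eqref{eq:Omega}. The terms $pcu_\theta$ cancel, and the term $-\kappa c(1-c)pu_\theta$ dominates the other multiples of $1-c$. Thus $t(C)\le\exp[-aW(p-|C|)+KpW^{-3}]$, and
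\begin{equation}
\sum_{C\ \rm large}t(C)\le(1+e^{-aW})^p\,e^{KpW^{-3}}\le e^{KpW^{-3}}.\label{eq:largesum}
\end{equation}

Now sum over all possible families of large and medium cells. On $\Omega$ we replace the factor of each large cell by its deterministic bound, and we then take the expectation of the remaining factors. The colors of disjoint sets are independent, and each class of $\sigma$ has at most $1/c_1$ large cells. Therefore
\[
\E_\sigma[Z1_\Omega]\le\prod_A\Big\{e^{K_0pW^{-4}}\Big[1+\sum_{C\ \rm large}t(C)\Big]^{1/c_1}\prod_{C\ \rm medium}[1+t(C)]\Big\}.
\]
With Eqs.~\eqref{eq:medium} and \eqref{eq:largesum}, this proves Eq.~\eqref{eq:Z}.

\emph{Return to the unplanted network.} Let $Y$ be the maximum of $\ell(\tau)$ over typical $\tau$, and put $Y_0=\sum_\theta n_\theta u_\theta-KnW^{-3}$. On $\Omega$ we have $Y\ge\ell(\sigma)\ge Y_0$.

By Eq.~\eqref{eq:Z} and Markov's inequality, there is $z_0=KnW^{-3}$ such that the event $E=\{Y\ge Y_0,\ Z\le e^{z_0}\}$ has $\Prob_\sigma(E)\ge2/3$ for every typical $\sigma$. Since $\E[Z1_E]$ is the average of $1_{\{\sigma\text{ typical}\}}\Prob_\sigma(E)$,
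\begin{equation}
\Prob(Y\ge Y_0)\ge e^{-z_0}\,\E[Z1_E]\ge\tfrac12e^{-z_0}.\label{eq:small}
\end{equation}

We finish with Talagrand's inequality~\cite{Talagrand}. Let $E_1,E_2$ be events in a product space. Suppose that each point of $E_1$ has a set of at most $s$ coordinates, in at least $r$ of which it differs from every point of $E_2$. Then $\Prob(E_1)\Prob(E_2)\le e^{-r^2/4s}$. We apply this after approximating each Poisson variable by a sum of independent Bernoulli variables.

The event $Y\ge Y_0$ is certified by a typical $\tau$ and at most $s=KnW/\beta^2$ of its internal edges. A network with $Y\le Y_0-z$ must lack at least $z/\beta$ of these edges. Taking $z=nW^{-1/2}$ and using Eq.~\eqref{eq:small},
\[
\Prob(Y\le Y_0-nW^{-1/2})\le2\exp(KnW^{-3}-anW^{-2})\le1/N .
\]
This proves Lemma~\ref{lem:plant}. $\square$

\section{From the Poisson network to the configuration model}\label{app:couple}

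Draw an infinite sequence of independent nodes, taking node $i$ with probability $k_i/2M$, and pair consecutive entries. The first $M'$ pairs form the Poisson network, where $M'$ is an independent Poisson variable with mean $M$.

Let $X_i$ be the number of occurrences of $i$ among the first $2M$ entries. If $X_i>k_i$, vacate $X_i-k_i$ of these positions, chosen uniformly. Fill all vacated positions, in uniformly random order, with the missing copies of the other nodes. The resulting sequence contains node $i$ exactly $k_i$ times, and its law is invariant under permutations of the positions. Its consecutive pairs therefore form the configuration model.

Take the partition in Eq.~\eqref{eq:lower}, determined from the Poisson network alone. The sum of $m(S)$ over the parts supplied by Lemma~\ref{lem:plant} is at most $3NW/I$. Hence the bound in Eq.~\eqref{eq:lower} is certified by at most $KNW/\beta^2$ edges inside those parts. We mark these edges. Their endpoints have $k_i\ge de^{-W/10}$.

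Marked edges beyond the first $M$ pairs number at most $|M'-M|=O(\sqrt M)=o(N)$ in probability. Among the first $2M$ positions, let $b_i\le X_i$ be the number of marked occurrences of node $i$. For any $\xi>0$, the conditional expected number of these that are vacated is
\[
b_i\,\frac{(X_i-k_i)_+}{X_i}\le\xi b_i+(X_i-k_i-\xi k_i)_+ ,
\]
with the left side read as zero if $X_i=0$. The variable $X_i$ is binomial with mean $k_i$, so $\E(X_i-k_i)^4\le4k_i^2$. The last term therefore has mean at most $4/(\xi^3k_i)$.

Each lost edge lowers $\ell$ by $\beta$. With $\xi=\beta/W^2$, the expected loss from vacated positions is at most
\[
\frac{KN}W+\frac{4NW^6e^{W/10}}{\beta^2d}=o(N),
\]
because $\beta^2d\asymp We^W$. The penalty $\sum_Sm(S)$ is the same in both models. Thus Eq.~\eqref{eq:lower} holds in the configuration model with probability $1-o(1)$.

\end{document}
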